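# On testing and breaching the semidefinite relaxation gap faster than by enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma$ be the maximum of $x^TQx$ over $\{-1,1\}^n$, let $\bar\gamma=\min\{\mathrm{trace}(D): D \text{ diagonal},\ D-Q\succeq0\}$ be its semidefinite relaxation, and let $r$ be the nullity of $D-Q$ at the optimum. Malik, Jaimoukha, Halikias and Gungah decide whether $\gamma=\bar\gamma$ by examining $2^{r-1}$ vectors. When $\gamma<\bar\gamma$, they improve on $\bar\gamma$ by enumerating the $O(n^{r-1})$ vertices of a zonotope. We ask whether either task requires $2^r$ steps, and show that neither does. Given a basis of the null space, with arbitrary real entries, the test can be done deterministically in $1.73^r\,\mathrm{poly}(n)$ arithmetic operations, or in $1.872^r\,\mathrm{poly}(n)$ without fast matrix multiplication. A small constant fraction of their improvement can be certified by a randomized algorithm that never errs. Its expected cost is $1.73^r\,\mathrm{poly}(n)\log(2n/\delta)$, where $\delta$ is the squared distance from the null space to $\{-1,1\}^n$. Under the gap version of the strong exponential time hypothesis, every base below 2 entails the loss of some constant factor.

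**Key words.** Quadratic integer programming – Semidefinite relaxation – Exponential time algorithms – Matrix multiplication – Near neighbour search

## 1. Notation

A *sign vector* is an element of $\{-1,1\}^n$, and an *odd vector* is one whose entries are odd integers. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $v\in\mathbb R^n$, $[v]$ is a nearest point of $2\mathbb Z^n$ and $d(v)=\|v-[v]\|$. The function $d$ is even and subadditive. The smallest eigenvalue of a symmetric matrix $A$ is $\underline\lambda(A)$. Members of a list are counted with repetitions.

An *operation* is an arithmetic operation, square root or comparison on real numbers. Randomized algorithms may also draw standard normal variables. We only round numbers of polynomial magnitude, which can be done by bisection. The symbol $O^*$ suppresses factors polynomial in $n$.

We fix a constant $\omega\in(2,3)$ larger than the exponent of matrix multiplication. The value $\omega=2.372$ is admissible [5], and then $2^{\omega/3+10^{-4}}<1.73$.

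## 2. Introduction

For a symmetric, non-diagonal $Q\in\mathbb R^{n\times n}$, the quadratic integer program and its semidefinite relaxation are

$$\text{(QIP)}\quad \gamma:=\max_{x\in\{-1,1\}^n}x^TQx,\qquad\qquad \text{(SDR)}\quad \bar\gamma:=\min_{\substack{D\text{ diagonal}\\ D-Q\succeq0}}\mathrm{trace}(D).$$

Malik et al. [17] show that the minimizer $D$ is unique and relate the gap $\bar\gamma-\gamma$ to the null space $\mathcal N$ of $D-Q$. Let $r=\dim\mathcal N$, let $\lambda$ be the smallest positive eigenvalue of $D-Q$, and put

$$\delta:=\min_{x\in\{-1,1\}^n}\mathrm{dist}(x,\mathcal N)^2. \tag{1}$$

In their notation $\delta=n(1-\gamma_r)$; the formulation as a distance is used in [18]. Every sign vector satisfies

$$\bar\gamma-x^TQx=x^T(D-Q)x\ \ge\ \lambda\,\mathrm{dist}(x,\mathcal N)^2. \tag{2}$$

Thus $\gamma=\bar\gamma$ exactly when $\mathcal N$ contains a sign vector. Otherwise the gap is *breached* by the bound $\gamma\le\bar\gamma-\lambda\delta$.

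Let the columns of $V$ be a basis of $\mathcal N$, and let $V_{11}$ consist of $r$ independent rows of $V$. Every sign vector in $\mathcal N$ has the form

$$x=Wz,\qquad W=VV_{11}^{-1},\qquad z\in\{-1,1\}^r. \tag{3}$$

The test in [17] tries every $z$ up to sign, and $\delta$ is computed there from the $O(n^{r-1})$ vertices of a zonotope. Our question is whether the gap can be tested, and even breached, in $O^*(c^r)$ operations with $c<2$.

There is reason to expect a negative answer. If the $n-r$ remaining conditions $|x_i|=1$ in (3) are weakened to $|x_i|\le1$, the problem contains satisfiability in $r-1$ variables. Indeed, with $z_0$ standing for "true", a clause of length $k\ge2$ reads $|\pm z_1\pm\dots\pm z_k-z_0|\le k-1$. For that problem the base 2 is optimal under the strong exponential time hypothesis.

To our knowledge, no base below 2 has been obtained for the test either. The problem is NP-hard; see [16] and, for recent work on exactness, [7]. Meeting in the middle takes $O^*(2^{n/2})$ operations [13, 19], which helps only if $n<2r$. For rational data the test is a closest vector problem of rank $r$, solvable in time $2^{r+o(r)}$ [4]. Williams [22] optimizes a quadratic form with small integer coefficients in $r$ signs in time $O^*(2^{\omega r/3})$, and Abboud and Kumar [1] apply this to closest vectors with binary coefficients. Their method covers the test when $W$ has small integer entries. In general the entries are fractional or irrational, and the length of $Wz$ does not reveal whether it is a sign vector. Finally, $\delta$ can be approximated in time $O^*(2^{O(r)})$ by the methods of [11, 12], which enumerate the values of at least $r$ variables; see also [6].

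We answer the question affirmatively. Section 3 collects two facts about odd vectors. Section 4 gives an $O^*(2^{\omega r/3})$ test, and Section 5 an $O^*(1.872^r)$ test that avoids fast matrix multiplication. Section 6 contains the main result: a randomized constant factor approximation of $\delta$ with exponent arbitrarily close to $\omega/3$. Section 7 shows, conditionally, that some such factor is necessary, and Section 8 gives an example and concludes.

Unless $Q$ is mentioned, $\mathcal N$ may be any subspace of $\mathbb R^n$ of dimension $r\ge1$, given by a basis, with $\delta$ defined by (1).

## 3. Odd vectors and sums of three lists

Among odd vectors, a single quadratic form measures the distance to the sign vectors.

**Lemma 1.** *If $y$ is an odd vector and $x$ is a sign vector, then*

$$\|y-\mathrm{sign}(y)\|^2\ \le\ \|y\|^2-n\ \le\ 2\|y-x\|^2. \tag{4}$$

*In particular, $y$ is a sign vector if and only if $\|y\|^2=n$.*

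*Proof.* Every odd $t\ge1$ satisfies $(t-1)^2\le t^2-1\le2(t-1)^2$. Take $t=|y_i|$, use $|y_i|-1\le|y_i-x_i|$, and sum over $i$. □

The following is Williams' argument [22].

**Lemma 2.** *Let $B_1,B_2,B_3$ be lists of at most $s\le2^n$ vectors in $\mathbb Z^n$, and let $F$ be a symmetric integer matrix, all entries having magnitude at most $M$. In $s^\omega\,\mathrm{poly}(n,M)$ operations one can count, for each value of $y^TFy$, the triples $y_i\in B_i$ whose sum $y$ attains it, and find a triple for any attained value.*

*Proof.* Write $y^TFy=e_{12}+e_{23}+e_{31}$, where $e_{ij}=y_i^TFy_i+2y_i^TFy_j$. Let $E_{ij}$ be the matrix indexed by $B_i\times B_j$ with entries $\xi^{e_{ij}}$, where $\xi$ is an indeterminate. The counts are the coefficients of $\mathrm{trace}(E_{12}E_{23}E_{31})$. Since $|e_{ij}|\le3n^2M^3$, this takes the stated number of operations. A triple is found by repeatedly halving the lists. □

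## 4. A faster test for the absence of the gap

To use Lemma 1 we must discard the vectors (3) that are not odd, while keeping the form required by Lemma 2. Oddness is a linear condition modulo $2\mathbb Z^n$, even for irrational $W$. It can therefore be treated like a condition on vertex weights in triangle detection; compare [2, 20].

**Theorem 1.** *The sign vectors in $\mathcal N$ can be counted, and one found if any exists, deterministically in $O^*(2^{\omega r/3})$ operations. For a rational basis, the bit complexity is $2^{\omega r/3}$ times a polynomial in the input length.*

*Proof.* We first choose $V_{11}$ so that all $|W_{ij}|\le2$, as in [15]. Gaussian elimination with partial pivoting gives a choice with $|W_{ij}|\le2^r$. While some $|W_{ij}|>2$, replace row $j$ of $V_{11}$ by row $i$ of $V$. This multiplies $|\det V_{11}|$ by $|W_{ij}|$. By Hadamard's inequality the total growth is at most $(2^r\sqrt r)^r$, so there are $O(r^2)$ replacements.

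Divide the columns of $W$ into three groups of size at most $\lceil r/3\rceil$. Let $A_i$ list the signed sums of the columns in group $i$. Each list has at most $N=2^{\lceil r/3\rceil}$ members, and the vectors (3) correspond bijectively to the triples $a_i\in A_i$.

Sort each list into classes modulo $2\mathbb Z^n$. Call a triple of classes, with residues $f_1,f_2,f_3\in[0,2)^n$, *admissible* if $f_1+f_2+f_3$ is odd. Two classes of an admissible triple determine the third. All admissible triples are therefore found in $O^*(N^2)$ operations, and they contain exactly the triples with odd sum.

Given an admissible triple, translate its classes by $-f_1$, $-f_2$ and $f_1+f_2$. The sums are unchanged, and all entries become integers of magnitude $O(r)$. By Lemma 1 it remains to count the sums of squared length $n$.

Let the classes have sizes $b_1,b_2,b_3$, the least being $s$. Cut them into pieces of size at most $s$, and apply Lemma 2 with $F=I$ to every triple of pieces. Up to a polynomial factor, the cost is

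$$b_1b_2b_3\,s^{\omega-3}\ \le\ N^{\omega-2}(b_1b_2+b_2b_3+b_3b_1).$$

A pair of classes lies in at most one admissible triple, so these costs add up to at most $3N^\omega$. For rational input, all numbers used have polynomial length. □

The matrix $D$ can be irrational even when $Q$ is integral. The rounding argument of [7, Proposition 2.2] avoids computing it in that case.

**Corollary 1.** *Given an integer matrix $Q$ and an upper bound $\bar r$ on $r$, one can decide whether $\gamma=\bar\gamma$ with bit complexity $2^{\omega\bar r/3}$ times a polynomial in the input length.*

*Proof.* Put $q=1+\sum_{i\ne j}|Q_{ij}|$. The ellipsoid method finds in polynomial time a feasible $D'$ with $\mathrm{trace}(D')\le\bar\gamma+1/(5q)$. Diagonal dominance gives $\bar\gamma\le\mathrm{trace}(Q)+q-1$, so $\mathrm{trace}(D'-Q)\le q$. Round $D'$ to the nearest integer matrix $\hat D$.

Suppose that $\mathcal N$ contains a sign vector $x$. Then $D_{ii}=x_i(Qx)_i$ is an integer and $(D'-Q)x=(D'-D)x$. By the Cauchy–Schwarz inequality,

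$$(D'_{ii}-D_{ii})^2\le(D'-Q)_{ii}\;x^T(D'-Q)x\le1/5,$$

so $\hat D=D$. We may therefore report a gap unless $\hat D-Q\succeq0$ with nullity between 1 and $\bar r$. In the remaining case, apply Theorem 1 to the null space of $\hat D-Q$. A sign vector there gives $\gamma\ge\mathrm{trace}(\hat D)\ge\bar\gamma$. If there is none, the gap is positive by what was just shown. □

## 5. A test without fast matrix multiplication

The base 2 can also be beaten using only sorting and linear algebra. We need a bound of Littlewood–Offord type, proved by the Fourier argument used in [10] for an even number of matrices.

**Lemma 3.** *If $M_1,M_2,M_3\in\mathbb R^{k\times k}$ are nonsingular and $v\in\mathbb R^k$, then $M_1y_1+M_2y_2+M_3y_3=v$ has at most $(32/(3\pi))^k$ solutions with $y_i\in\{-1,1\}^k$.*

*Proof.* The columns and $v$ generate a free abelian group. Let $\chi$ be a Haar distributed character of this group, and let $f_i$ be the product of $\chi(c)+\overline{\chi(c)}$ over the columns $c$ of $M_i$. The number of solutions is $\mathbb E[\overline{\chi(v)}f_1f_2f_3]$.

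The columns of $M_i$ are linearly independent, so their images under $\chi$ are independent and uniform on the unit circle. Hence $\mathbb E|f_i|^3=(\mathbb E|2\cos\theta|^3)^k=(32/(3\pi))^k$, where $\theta$ is a uniform angle. Hölder's inequality completes the proof. □

**Theorem 2.** *The sign vectors in $\mathcal N$ can be counted, and one found if any exists, deterministically in $O^*(1.872^r)$ operations without fast matrix multiplication.*

*Proof.* Split $z$ in (3) into parts $z_1,z_2$ of lengths $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$, and write $x_i=a_i^Tz_1+b_i^Tz_2$. Greedily choose a maximal set $\mathcal I$ of indices for which both $(a_i)_{i\in\mathcal I}$ and $(b_i)_{i\in\mathcal I}$ are linearly independent. Put $k=|\mathcal I|\le r/2$. The conditions indexed by $\mathcal I$ read

$$Az_1+Bz_2=t,\qquad t\in\{-1,1\}^k, \tag{5}$$

where $A$ and $B$ both have rank $k$.

Suppose first that $k\le0.4044r$, and fix $t$. By maximality, every $i\notin\mathcal I$ has $b_i^T=h^TB$ or $a_i^T=h^TA$ for some $h$. In the first case (5) gives $x_i=a_i^Tz_1+h^T(t-Az_1)$, a function of $z_1$ alone. In the second, $x_i$ is a function of $z_2$ alone. List separately the $z_1$ and the $z_2$ that satisfy their own conditions, and match $Az_1$ against $t-Bz_2$ by sorting. Over all $t$ this costs $O^*(2^{k+r/2})$.

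Suppose next that $k>0.4044r$. Select $k$ independent columns in each of $A$ and $B$, fix the other $r-2k$ variables, and apply Lemma 3. This shows that (5) has at most

$$2^{r-2k}\left(\frac{32}{3\pi}\right)^k=2^r\left(\frac8{3\pi}\right)^k\le2^{0.9044r}$$

solutions $(z_1,z_2,t)$. Split these $r+k$ variables into halves and sort the partial sums [13]. This lists the solutions in $O^*(2^{(r+k)/2}+2^{0.9044r})$ operations, and we check each one.

In both cases the cost is $O^*(2^{0.9044r})$, and $2^{0.9044}<1.872$. □

## 6. Breaching the gap

We now extend Theorem 1 to sign vectors that are only close to $\mathcal N$. Two difficulties arise. Formula (3) may magnify the error by a factor growing with $r$. Also, approximate congruence modulo $2\mathbb Z^n$ is not an equivalence relation, so two classes no longer determine a third.

The first difficulty is removed by reading slightly more than $r$ coordinates. We use the dual set spectral–Frobenius sparsification lemma of [8], which states the following. Let $V\in\mathbb R^{n\times r}$ satisfy $V^TV=I$, let $r<m\le n$, and let $c_1,\dots,c_n\ge0$. In polynomially many operations one can find $\Sigma=\mathrm{diag}(\sigma_i)\succeq0$, with at most $m$ nonzero entries, such that

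$$\underline\lambda(V^T\Sigma V)\ge\big(1-\sqrt{r/m}\big)^2,\qquad \sum_ic_i\sigma_i\le\sum_ic_i. \tag{6}$$

**Lemma 4.** *Let $0<\eta\le1/4$ and $m=\lceil(1+\eta)r\rceil$. In polynomially many operations one can construct at most $n^2$ matrices $L\in\mathbb R^{n\times n}$ with the following properties.*

1. *Each $L$ has range in $\mathcal N$, at most $m$ nonzero columns, and norm at most $(2n)^{3/2}$.*
2. *For every $x\in\mathbb R^n$, one of them satisfies $\|Lx-x\|\le(8/\eta)\,\mathrm{dist}(x,\mathcal N)$.*

*Proof.* Take the basis $V$ orthonormal. If $m\ge n$, use $L=VV^T$. Otherwise start with $p_i=1$ and perform $n^2$ multiplicative weight updates. In each, apply (6) with $c_i=1/n+p_i/\sum_jp_j$, record

$$L=V(V^T\Sigma V)^{-1}V^T\Sigma,$$

and multiply $p_i$ by $1+\sigma_i/(2n)$.

Since $\sum_ic_i=2$, we have $\sigma_i\le2n$. Together with $1-\sqrt{r/m}\ge1/(2n)$, this gives Part 1.

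Each update multiplies $\sum_ip_i$ by at most $1+1/n$. Let $\bar\sigma_i$ be the average of $\sigma_i$ over the updates. As $1+t\ge2^t$ on $[0,1]$, the final weights satisfy $2^{n\bar\sigma_i/2}\le p_i\le n\exp(n)$. Hence $\bar\sigma_i\le4/\ln2<6$.

Put $e=x-VV^Tx$. By averaging, some update has $e^T\Sigma e\le6\|e\|^2$. Since $1-\sqrt{r/m}\ge\eta/3$, its matrix satisfies

$$\|Le\|^2\le \frac{e^T\Sigma e}{\underline\lambda(V^T\Sigma V)}\le\frac{54}{\eta^2}\|e\|^2.$$

Finally $Lx-x=Le-e$ and $Le\perp e$, which gives Part 2. □

Next we need to look up approximate residues. The following combines the bucketing method of [14] with the use of several projections to exclude false negatives, as in [21].

**Lemma 5.** *There is a constant $C\ge1$, depending only on $\omega$, with the following property. Let $R>0$ and $2\le N\le2^n$. A list of at most $N$ vectors in $\mathbb R^n$ can be preprocessed in $O^*(N^2)$ expected operations so that any query $(u,b)$, with $u\in\mathbb R^n$ and $b\ge1$, is answered in $O^*(N^{\omega-2}+b)$ operations by one of:*

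1. *the list of all members $a$ with $d(a-u)\le R$, of which there are at most $b$;*
2. *a correct report that more than $b$ members satisfy $d(a-u)\le CR$.*

*All vectors are assumed to have entries of polynomial magnitude.*

*Proof.* The scalar map $t\mapsto(d(t),d(t+\frac12))$ has period 2 and traverses the boundary of a square at speed $\sqrt2$. A chord of a square is at least half as long as the shorter boundary arc between its ends. Applying the map to each coordinate therefore gives $\phi:\mathbb R^n\to\mathbb R^{2n}$ with

$$d(v-w)/\sqrt2\le\|\phi(v)-\phi(w)\|\le\sqrt2\,d(v-w).$$

Put $h=\lceil\frac{\omega-2}7\log_2N+\log_2(4n)\rceil$, $C_1=2^{1+14/(\omega-2)}$ and $C=2C_1+1$. Partition $\mathbb R^h$ into cubes of side $R$. Draw independent standard normal matrices $G_1,\dots,G_n\in\mathbb R^{h\times2n}$. For each $t$, store every member $a$ under the cube containing $G_t\phi(a)$. We require that:

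(i) the matrix obtained by stacking the $G_t$ has norm at most $10\sqrt{hn}$;

(ii) for each $t$, members $a,a'$ stored under the same cube satisfy $d(a-a')\le C_1R$.

The expected norm in (i) is at most $\sqrt{hn}+\sqrt{2n}$ [9], so (i) fails with probability at most $1/4$. If $d(a-a')>C_1R$, the bound on the normal density shows that $a,a'$ share a cube for a given $t$ with probability at most $(2/C_1)^h\le1/(4nN^2)$. So (ii) also fails with probability at most $1/4$. Check both conditions in $O^*(N^2)$ operations, and redraw until they hold.

Given a query, visit for each $t$ the cubes within distance $15\sqrt hR$ of $G_t\phi(u)$. By (i), every member with $d(a-u)\le R$ is stored in a visited cube for some $t$. For each $t$ the visited cubes lie in a ball of radius $16\sqrt hR$. Comparing volumes, their number is at most

$$(16\sqrt{2\pi e})^h\le2^{7h}=O^*(N^{\omega-2}),$$

and they can be enumerated coordinate by coordinate.

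In each occupied cube test one member $a$. If $d(a-u)>(C_1+1)R$, then by (ii) the cube has no wanted member. Otherwise all its members are within $d$-distance $CR$ of $u$, and we collect them one at a time. Give answer 2 as soon as more than $b$ different members have been collected. If this never happens, filter the collection and give answer 1. Each member is collected at most $n$ times. □

We can now deal with the second difficulty. The idea is that, for any given sign vector, one of a few radii makes the balls behave enough like congruence classes. A *block of size $s$* is a triple of lists of at most $s$ integer vectors, and its *sums* are as in Lemma 2.

**Lemma 6.** *Fix $0<\varepsilon\le1/2$. There is a constant $\kappa\le\varepsilon^{-O(1)}$ such that, for any given $g>0$, one can generate in $O^*(2^{(\omega/3+\varepsilon)r})$ expected operations a family of blocks that always has the following properties.*

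1. *The entries have polynomial magnitude, and the sizes satisfy $\sum s^\omega=O^*(2^{(\omega/3+\varepsilon)r})$.*
2. *Every sum $y$ is odd and satisfies $\mathrm{dist}(y,\mathcal N)\le\kappa\sqrt g$.*
3. *Every sign vector $x$ with $\mathrm{dist}(x,\mathcal N)^2\le g$ is within distance $\kappa\sqrt g$ of some sum.*

*Proof.* Put $\eta=\varepsilon/2$, take $m$ as in Lemma 4, and let $N=2^{\lceil m/3\rceil}$. Then $N^{\omega+\eta}=O(2^{(\omega/3+\varepsilon)r})$. Let $J$ be the least integer with $(3-\omega)^J\le\eta$, and define

$$\rho_j=\frac8\eta\,(6C+6)^j\sqrt g,\qquad \kappa=\frac{6\rho_J}{\sqrt g}.$$

Since $J=O(\log(1/\varepsilon))$, we have $\kappa\le\varepsilon^{-O(1)}$, with an exponent depending only on $\omega$.

*Construction.* For each $L$ of Lemma 4, divide its nonzero columns into three groups and form lists $A_1,A_2,A_3$ of signed sums, each of length at most $N$. Carry out the steps below for every $\rho=\rho_j$ with $0\le j<J$, every power of two $s\le N$, and every choice of the list to be called $A_3$.

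(a) For $i=1,2$, call $a\in A_i$ *heavy* if at least $s$ members $a'\in A_i$ satisfy $d(a'-a)\le\rho/2$. Choose as *centres* a maximal set of heavy members at mutual $d$-distances greater than $\rho$. Their balls of radius $\rho/2$ are disjoint, so there are at most $N/s$ centres. Assign each heavy member to a centre within $d$-distance $\rho$. Cut the resulting clusters into at most $2N/s$ pieces of size at most $s$.

(b) For each pair of pieces $P_1\subseteq A_1$, $P_2\subseteq A_2$, with centres $p_1,p_2$, query $A_3$ using Lemma 5 with

$$R=3\rho,\qquad u=\mathbf 1-p_1-p_2,\qquad b=2N^\eta s\,(N/s)^{\omega-2}.$$

On answer 2, discard the pair. On answer 1, cut the returned list into at most $2b/s$ pieces $P_3$ of size at most $s$. For each piece, output the block

$$\{[a-p_1]:a\in P_1\},\qquad\{[a-p_2]:a\in P_2\},\qquad\{\mathbf 1+[a-u]:a\in P_3\}.$$

*Part 1.* The entries are bounded by Lemma 4. One pass through (a) and (b) contributes at most

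$$(2N/s)^2(2b/s)\,s^\omega=16N^{\omega+\eta}$$

to $\sum s^\omega$. It costs $O^*\big(N^2+(N/s)^2(N^{\omega-2}+b)\big)=O^*(N^{\omega+\eta})$ expected operations. The number of passes is polynomial.

*Part 2.* The sum $y$ arising from members $a_1,a_2,a_3$ is odd. Omitting the three roundings would give $a_1+a_2+a_3\in\mathcal N$. Hence

$$\|y-(a_1+a_2+a_3)\|\le\rho+\rho+3\rho=5\rho. \tag{7}$$

*Part 3.* Choose $L$ with $\|Lx-x\|\le\rho_0$, and write $Lx=a_1^*+a_2^*+a_3^*$ with $a_i^*\in A_i$. For $0\le j\le J$ let

$$\mu_j=\min_{i=1,2,3}\#\{a\in A_i:d(a-a_i^*)\le\rho_j/2\}.$$

We claim that some $j<J$ satisfies

$$\mu_{j+1}\le N^\eta\mu_j\,(N/\mu_j)^{\omega-2}. \tag{8}$$

Write $\mu_j=N^{1-\tau_j}$ with $0\le\tau_j\le1$. Failure of (8) means $\tau_{j+1}<(3-\omega)\tau_j-\eta$. Failure for every $j<J$ would give $\tau_J<(3-\omega)^J-\eta\le0$, a contradiction.

Consider the pass with this $j$, with $s\le\mu_j<2s$, and with $A_3$ a list attaining the minimum $\mu_{j+1}$. Then $\mu_{j+1}\le b$ by (8). The members $a_1^*,a_2^*$ are heavy, so they lie in some pieces $P_1,P_2$. For this pair,

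$$a_3^*-u=(Lx-x)+(x-\mathbf 1)-(a_1^*-p_1)-(a_2^*-p_2).$$

Since $d(x-\mathbf 1)=0$, we get $d(a_3^*-u)\le3\rho$.

Every member within $d$-distance $CR$ of $u$ is therefore within $3(C+1)\rho=\rho_{j+1}/2$ of $a_3^*$. There are at most $\mu_{j+1}\le b$ such members, so answer 2 cannot occur. Thus $a_3^*$ is returned. By (7), the corresponding sum is within $5\rho+\rho_0\le\kappa\sqrt g$ of $x$. □

**Theorem 3.** *Fix $0<\varepsilon\le1/2$. There are a constant $K\le\varepsilon^{-O(1)}$, independent of $n$ and $r$, and a randomized algorithm that, whenever $\delta>0$, returns a sign vector $x$ with*

$$\delta\le\mathrm{dist}(x,\mathcal N)^2\le K\delta.$$

*The output is always correct, and the expected number of operations is $O^*\big(2^{(\omega/3+\varepsilon)r}\log(2n/\delta)\big)$. If $\mathcal N$ is the null space of $D-Q$, the output yields the bound*

$$\gamma\ \le\ \bar\gamma-\frac\lambda K\,\mathrm{dist}(x,\mathcal N)^2\ \le\ \bar\gamma-\frac{\lambda\delta}K\ <\ \bar\gamma. \tag{9}$$

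*Proof.* Put $K=12\kappa^2$ and start with any sign vector $x$. Apply Lemma 6 with $g=\mathrm{dist}(x,\mathcal N)^2/K$. Use Lemma 2 to search the blocks for a sum $y$ with

$$\|y\|^2-n\le2\kappa^2g.$$

If $\delta\le g$, such a sum exists by Part 3 of Lemma 6 and the second inequality in (4). So if none is found, then $\delta>g$ and we return $x$.

If one is found, Part 2 and the first inequality in (4) give

$$\mathrm{dist}(\mathrm{sign}(y),\mathcal N)^2\le(1+\sqrt2)^2\kappa^2g\le\tfrac12\mathrm{dist}(x,\mathcal N)^2.$$

Replace $x$ by $\mathrm{sign}(y)$ and repeat. The initial squared distance is at most $n$, so there are at most $\log_2(2n/\delta)$ rounds. Finally, (9) follows from (2). □

When the gap is small relative to $\lambda$, the same blocks solve the QIP exactly.

**Corollary 2.** *Let $Q$ have integer entries of magnitude at most $M$. Suppose that a basis of $\mathcal N$ and a number $g>0$ with $\bar\gamma-\gamma\le g\lambda$ are given. With $\varepsilon,K$ as in Theorem 3, a maximizer of the QIP can be found in $2^{(\omega/3+\varepsilon)r}(2n+1)^{Kg}\,\mathrm{poly}(n,M)$ expected operations.*

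*Proof.* By (2), a maximizer has squared distance at most $g$ from $\mathcal N$. By Lemma 6 it differs from some sum by a vector $2v$, where $v\in\mathbb Z^n$ has entries of polynomial magnitude and $\sum_i|v_i|\le\|v\|^2\le\kappa^2g/4$. There are at most $(2n+1)^{Kg}$ such vectors.

For each, translate the third list of every block by $2v$ and minimize $y^T(2n^2MI-Q)y$ by Lemma 2. We have $\|Q\|\le nM$, and an odd vector that is not a sign vector has $\|y\|^2\ge n+8$. Such a vector therefore has a larger value than every sign vector. The overall minimizer solves the QIP. □

*Remark 1.* It is observed in [17] that the nullity may be hard to determine numerically. Theorem 3 does not need it. Take any feasible $D$ and any $r<n$, let $\mathcal N$ be spanned by eigenvectors for the $r$ smallest eigenvalues of $D-Q$, and let $\lambda$ be the next eigenvalue. The first two inequalities of (9) then hold with $\mathrm{trace}(D)$ in place of $\bar\gamma$. □

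## 7. The need for a constant factor

The gap strong exponential time hypothesis (Gap-SETH; see [3]) asserts the following. For every $c<2$ there are $k$ and $\theta>0$ such that no randomized algorithm running in time $c^\nu$ times a polynomial distinguishes satisfiable $k$-CNF formulas in $\nu$ variables from those in which every assignment violates a fraction $\theta$ of the clauses. The next proof adapts the parity gadgets of [3].

**Theorem 4.** *Assume Gap-SETH. For every $c<2$ there is $K>1$ such that no randomized algorithm, given rational $Q$, $D$ and a rational basis of $\mathcal N$, approximates $\delta$ within a factor $K$ in time $c^r$ times a polynomial in the input length.*

*Proof.* Take a $k$-CNF formula with $m$ clauses. Encode its variables as $z_0z_i$, where $z\in\{-1,1\}^{\nu+1}$. Implied constants below depend only on $k$. The number $U(z)$ of violated clauses is a sum of $O(m)$ monomials $z^T:=\prod_{i\in T}z_i$ with bounded coefficients, where $|T|$ is even and at most $k+1$.

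Let $|T|=j\ge2$ and $b=\pm1$. Average $(|\langle w,z\rangle|-1)^2$ over the vectors $w$ supported on $T$ with entries $\pm1/\sqrt j$ and sign product $b$. The result is $\alpha_j+b\beta_jz^T$, where $\beta_j$ is the top Fourier coefficient of $(|z_1+\dots+z_j|/\sqrt j-1)^2$. Direct evaluation gives $\beta_2\ne0$. For even $j\ge4$, $\beta_j$ is a nonzero multiple of

$$\sum_i(-1)^i\binom ji|j-2i|=\pm4\binom{j-2}{j/2-1}\ne0.$$

Choosing $b$ suitably for each monomial, we can write $U(z)+c_0$ as a combination of $O(m)$ terms $(|\langle w,z\rangle|-1)^2$. The weights are bounded and nonnegative, the vectors $w$ have unit length, and $c_0=O(m)$ is known.

Approximate $c_0$ by a rational, the vectors by rational unit vectors, and the weights by multiples of $1/P$. For a polynomially large $P$, this gives a list of rational unit vectors $w_1,\dots,w_\ell$, of polynomial length, such that

$$f(y):=\sum_i(|\langle w_i,y\rangle|-1)^2\quad\text{satisfies}\quad|f(z)/P-c_0-U(z)|\le1/8$$

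for every sign vector $z$.

Let $W$ have these vectors as rows, together with $H$ copies of each coordinate vector. Let $Q$ be the orthogonal projector onto the range of $W$. The matrix $X=WW^T\succeq0$ has unit diagonal, so every feasible $D$ satisfies $\mathrm{trace}(D)=\mathrm{trace}(DX)\ge\mathrm{trace}(QX)=n$. Hence $D=I$ is optimal, $\mathcal N$ is the range of $W$, and $r=\nu+1$. Moreover

$$\delta=\min_{y,z}\big(f(y)+H\|y-z\|^2\big),$$

where $y$ is real and $z$ is a sign vector. The function $\sqrt f$ is $\sqrt\ell$-Lipschitz, so the Cauchy–Schwarz inequality gives $\delta\le\min_zf(z)\le(1+\ell/H)\delta$. For a polynomially large $H$ we obtain

$$|\delta/P-c_0-\min U|\le1/4.$$

A satisfiable formula thus gives $\delta/P\le c_0+1/4=O(m)$. A formula with $\min U\ge\theta m$ gives $\delta/P\ge c_0+1/4+\theta m/2$. These cases are separated by a factor greater than 1 that depends only on $k$ and $\theta$. □

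## 8. Example and Conclusions

A small example shows that Theorem 1 needs both the congruence and the length condition. Let $Q$ be the orthogonal projector onto the range of $W$, where

$$W^T=\begin{bmatrix}1&0&0&1&6/5&3/5\\0&1&0&1&-1/5&2/5\\0&0&1&1&0&0\end{bmatrix}.$$

Up to sign there are four candidates.

| $z$ | last three entries of $Wz$ | odd | $\lVert Wz\rVert^2$ |
|---|---|---|---|
| $(1,1,1)$ | $(3,1,1)$ | yes | 14 |
| $(1,1,-1)$ | $(1,1,1)$ | yes | 6 |
| $(1,-1,1)$ | $(1,7/5,1/5)$ | no | 6 |
| $(1,-1,-1)$ | $(-1,7/5,1/5)$ | no | 6 |

Three candidates have the length of a sign vector. The lists $A_1$ and $A_2$ have two classes each, and $A_3$ has one. The admissible triples are those with $z_1=z_2$, and among them the length singles out the second row. Thus $\gamma=\bar\gamma=6$, with $D=I$ and $r=3$.

We have shown that the relaxation gap can be tested, and breached by a constant fraction of the amount in [17], with an exponential base below 2. The results are asymptotic. The algorithms use exponential memory, and the constant $K$ given by our proof is far too large for practical use.

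We have not determined the best base for the test. For positive numbers $a_i$, none exceeding the sum of the others, the matrix $Q=-aa^T$ has $\mathcal N=a^\perp$. The test therefore contains the partition problem on $r+1$ numbers, for which meeting in the middle gives the base $\sqrt2$. Whether $\sqrt2$ is attainable for every null space remains open.
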